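# A Polynomial-Time Approximation Scheme for Survivable Multigraphs in the Euclidean Plane with Arbitrary Connectivity Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean survivable network design problem every input point $v$ has a connectivity type $r_v$, and one seeks a shortest network in which any two points $u,v$ are joined by $\min\{r_u,r_v\}$ disjoint paths. Points of type 0 are the permitted Steiner points. We study the version with edge-disjoint paths in which parallel edges are allowed. Czumaj, Lingas and Zhao obtained an approximation scheme for it when all types are bounded by a constant.

We remove this bound in the plane. For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm that returns a feasible multigraph of expected length at most $1+\varepsilon$ times the optimum. The types are arbitrary nonnegative integers, which may be written in binary. The main tool is an operation that cuts two plane networks into bands and reassembles them into one network that can stand in for their average.

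## 1 Introduction

The *survivable network design problem* asks for a cheapest network with a prescribed number of disjoint paths between pairs of sites. In its standard form each site $v$ has a *connectivity type* $r_v$, and the pair $u,v$ needs $\min\{r_u,r_v\}$ paths [8, 11]. Types in $\{0,1\}$ give the Steiner tree problem, and equal types give the $k$-connectivity problem.

In the geometric version the sites are points, and a link costs its length. Czumaj, Lingas and Zhao [8] gave polynomial-time approximation schemes (PTASs) for types in $\{0,1,2\}$. For edge-connectivity in multigraphs they outlined an extension to types in $\{0,\dots,k\}$ with $k=O(1)$. The problem itself has no such bound on the types, and we ask whether a PTAS needs one.

The difficulty is already visible when two points have a large type $k$ and all others have type 2. The $k$ paths between the two special points can spread out and serve the other points on their way. The large requirement behaves like a linear program, the small ones behave like a traveling salesman problem, and the same edges serve both. A dynamic program over a dissection would have to remember where up to $k$ paths cross the boundary of each region.

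### 1.1 New contributions

We give a *randomized PTAS for arbitrary types, for edge-connectivity with parallel edges in the Euclidean plane* (Theorem 16). As in [8], Steiner points must come from the input. The exponent of the running time depends only on $\varepsilon$, and not on the size or the number of the types.

The algorithm has two parts. The first handles the types up to a constant by dynamic programming and the larger types by linear constraints. It produces a collection of networks. Each of them serves the small types, but the large types are served only on average.

The second part turns this average into a single network. We show that two plane networks can be interleaved in bands so that the result replaces their average, up to an additive error in the cuts. The bands have a scale. Types far below it can be protected by walls between the bands, and types far above it hardly notice the error. Types near the scale are damaged, and the input may have expensive types at every scale. We therefore mix only a small fraction of the collection at a time and use a new scale at each step, so that each type suffers one small loss. After a constant number of steps the members of the collection nearly agree.

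### 1.2 Related works

Geometric approximation schemes for connectivity problems go back to Arora [1] and Rao and Smith [23]. They cover spanning $k$-connectivity for constant $k$ [7], constant types [8], and Steiner forest [5]. In planar graphs there are schemes for types up to 2 and up to 3 with parallel edges [4, 6]. For arbitrary requirements, Jain's algorithm [16] has ratio 2. We know of no better published ratio for arbitrary types in the plane.

When all nonzero types are equal to $k$, the multigraph problem becomes easier as $k$ grows. Following Karlin et al. [17], Hershkowitz, Klein and Zenklusen [15] obtained ratio $1+O(1/k)$; see also [18]. Together with [8], this gives a PTAS for types in $\{0,k\}$. It does not cover small and large types that occur together.

We borrow several ideas. Removing dense regions comes from Bartal, Gottlieb and Krauthgamer [2], and isolating them by prizes from Bateni, Hajiaghayi and Marx [3]. The division into filtering, lightening and searching follows [8]. Noncrossing splitting-off was studied by Nagamochi and Eades [22]. Our bands are a discrete form of the laminates of the calculus of variations [21], and the process that makes the networks agree is a variant of Moran's model [20].

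*Organization of the paper.* Section 2 fixes the terminology. Section 3 computes the collection of networks. Section 4 rounds it and proves the main theorem. Section 5 discusses the scope of the result.

## 2 Definitions

**Definition 1. (The problem)** *Given a finite set $P$ of rational points in the plane and integers $r_v\ge0$ for $v\in P$, find a multigraph on $P$ of minimum total length in which any two points $u,v$ are joined by $\min\{r_u,r_v\}$ edge-disjoint paths.*

The optimum is denoted by $\mathrm{OPT}$. Points of positive type are *terminals*, and we assume that there are at least two. Let $\rho$ be a terminal of largest type. It suffices to give every other terminal $v$ edge-connectivity $r_v$ to $\rho$.

We write $\|\cdot\|$ for total length, counted with multiplicities or capacities. Lengths are computed to sufficient polynomial precision. The notation $O(\cdot)$ hides absolute constants only. To *split off* edges $su,sv$ means to replace them by $uv$; loops are deleted.

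We use the following known results.

- **(F1)** [11] For $k\ge1$, a minimum spanning tree (MST) of $\rho$ and the points of type at least $k$ has length at most $2\,\mathrm{OPT}/k$.
- **(F2)** [19, 9] If a vertex has even degree and meets no bridge, all its edges can be split off while preserving the edge-connectivity between any two other vertices. This takes polynomial time, also with binary multiplicities.
- **(F3)** [16] Suppose that adding fractional capacities $y$ to a multigraph meets given edge-connectivity requirements. Then an integral augmentation of length at most $2\|y\|$ can be found in polynomial time.
- **(F4)** [12] In a rooted graph with edge lengths and vertex prizes $\pi$, one can find in polynomial time a rooted tree $T$ with $\|T\|+2\pi(V\setminus T)\le2\min_{T'}\bigl(\|T'\|+\pi(V\setminus T')\bigr)$.
- **(F5)** [14] A planar point set has a $(1+\varepsilon)$-spanner, computable in polynomial time, that is at most $\beta=\varepsilon^{-O(1)}$ times as long as its MST.
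- **(F6)** [10] The *diamond* of a segment is the open rhombus with angles $60^\circ$ and $120^\circ$ that has the segment as its long diagonal. The diamonds of the edges of a Euclidean MST are disjoint and contain none of its vertices.

**Lemma 2.** *Suppose that all degrees of a multigraph are even, and that the edges at a non-isolated vertex $s$ are cyclically ordered. Some two consecutive edges at $s$ can be split off while preserving the edge-connectivity between any two other vertices.*

*Proof.* For a set $X$ avoiding $s$, let $d(X)$ be the size of its cut. Let $f(X)$ be the largest connectivity of a pair that avoids $s$ and is separated by $X$, or 0 if there is no such pair. Call $X$ tight if $d(X)=f(X)$. Both numbers are even, so splitting $su,sv$ fails only if a tight set contains $u$ and $v$.

We may thus assume that some tight set contains a neighbor of $s$. Take a maximal such set $X$. It does not contain all neighbors, since then $d(X+s)<f(X)$. So there are consecutive edges $su,sv$ with $u\in X$ and $v\notin X$.

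Suppose that a tight set $Z$ contains $u$ and $v$. The function $f$ is skew-supermodular [9]: the sum $f(X)+f(Z)$ is at most $f(X\cap Z)+f(X\cup Z)$ or at most $f(X\setminus Z)+f(Z\setminus X)$. The second case is impossible, because the edge $su$ gives $d(X)+d(Z)\ge d(X\setminus Z)+d(Z\setminus X)+2$. In the first case, submodularity of $d$ makes $X\cup Z$ tight, contrary to maximality. □

Our intermediate solutions have vertices outside $P$. The next definition ensures that these can be removed at no cost.

**Definition 3. (Networks)** *A network is a pair $(C,F)$ of straight-line multigraphs in the plane. Its cost is*
$$\|C\|+\|F\|+3\sum_x d(x,P),$$
*where $x$ runs over both ends of every edge of $F$. For $2\le k\le\infty$, it is $k$-valid if*

*(a) $C$ has no bridge, and all its vertices of odd degree lie in $P$;*

*(b) any two terminals $u,v$ of type at least 2 are joined by $\min\{k,r_u,r_v\}$ edge-disjoint paths in $C$;*

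*(c) all terminals are connected in $C\cup F$.*

*It is normal if $F$ is contained in an MST of a subset of $P$ that includes all terminals.*

Subdividing edges of $C$ and identifying coincident vertices preserves validity. We often *repair parity along $Z$*, where $Z$ is a connected subgraph of $C$ containing a point of $P$ and the odd vertices to be repaired. This adds at most one copy of each edge of $Z$.

**Lemma 4.** *(i) There is a normal $\infty$-valid network on $P$ of cost at most $\mathrm{OPT}$.*

*(ii) A $k$-valid network can be made normal without increasing its cost or deleting edges of $C$.*

*(iii) An $\infty$-valid network yields a feasible multigraph of no larger cost.*

*Both conversions take polynomial time.*

*Proof.* For (ii), move each end $x$ of an edge of $F$ to a nearest point $u\in P$, and add two copies of $xu$ to $C$. The term $3d(x,P)$ pays for this. Drop the edges of $F$ outside the component of the terminals, and let $V'$ consist of the terminals and the remaining ends. Replace $F$ by a cheapest set that connects $V'$ when each component of $C$ is contracted. By Kruskal's rule, this set can be chosen within an MST of $V'$.

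For (i), let $F$ be the bridges of an optimal solution, let $C$ be the rest, and apply (ii). For (iii), normalize, remove the vertices of $C$ outside $P$ by (F2), and straighten the edges. No bridge appears, since no connectivity becomes 1. □

**Lemma 5.** *Let $(C,F)$ be normal, and let $Z$ be a connected union of segments contained in no diamond of $F$. Choose at most two points $x$ on each edge of $F$. Then*
$$\sum_x d(x,P)\le8\|Z\|+4\sum_x d(x,Z).$$

*Proof.* Let $s\ge d(x,P)$ be the distance from $x$ to the nearer end of its edge. The open disc of radius $s/2$ about $x$ lies in the diamond of that edge. If $s>4d(x,Z)$, then $Z$ has length at least $s/4$ in this diamond. Now use (F6). □

*Parameters.* We aim at ratio $1+O(\varepsilon)$ and assume that $N=1/\varepsilon$ is an integer with $N\ge16$. Put
$$S=N+\lceil2N^2\ln N\rceil,\qquad K_s=2D^{3(S-s)}\quad(0\le s\le S),\qquad K=K_0,\qquad q=K/\varepsilon .$$
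The integer $D\ge\beta/\varepsilon$ depends only on $\varepsilon$ and is fixed in Section 4.3. Terminals of type greater than $K$ are *high*.

## 3 Serving the High Terminals on Average

We divide the plane into cells and choose a short connected set, the *frame*, that contains the high terminals. The paths between high terminals are cut at the frame into shorter walks. Three phases follow.

- **Filtering** restricts the ends of these walks to a known set of pairs of small total length.
- **Lightening** gives the solution in each cell a recursive partition with few crossing edges.
- **Searching** optimizes over convex combinations of such solutions.

### 3.1 Cells and the frame

Take the dyadic dissection of a bounding square, placed so that no input point lies on a dyadic line. Initially the terminals are *live*. Process the squares containing at least two terminals from small to large, regarding each as half-open and containing its lower left corner. If the MST of the live points in $Q$ is longer than $q\cdot\operatorname{side}(Q)$, *select* $Q$ and replace these points by its lower left corner.

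The boundary of a selected square is its *ring*. A *cell* is a closed selected square, or the whole plane, minus the interiors of the maximal selected squares properly inside it. These squares are its *holes*.

The *terminals of a cell* are the terminals in it, together with the lower left corner of each of its outer and inner rings. Such a corner receives the largest type found on the far side of its ring.

**Lemma 6.** *(i) The sides of the selected squares sum to at most $4\,\mathrm{OPT}/q$.*

*(ii) Any set of terminals of one cell that lies in a rectangle with longer side $\ell$ has an MST of length $O(q\ell)$.*

*(iii) If each cell has a network that is $K$-valid for the terminals of that cell, then the sum of these networks is $K$-valid.*

*Proof.* (i) Consider a shortest connected set containing the live points. Initially its length is at most $\mathrm{OPT}$. When $Q$ is selected, the part of this set in $Q$, together with $\partial Q$, connects the live points of $Q$. That part therefore has length at least $(q/2-4)\operatorname{side}(Q)$. Replacing it by $\partial Q$ saves at least $(q/2-8)\operatorname{side}(Q)\ge q\operatorname{side}(Q)/4$.

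(ii) Cover the points by $O(1)$ dyadic squares of side at most $\ell$, each properly inside the square of the cell (the bounding square, for the outer cell). Each either lies in a hole or was not selected. Apart from the outer corner, the cell terminals in it are thus a single point or have an MST of length at most $q\ell$. Passing to a subset at most doubles the length of an MST.

(iii) Two terminals $u,v$ are linked through a sequence of cells in which consecutive cells share a ring separating $u$ from $v$. The corner of that ring has type at least $\min\{r_u,r_v\}$ in both cells, and edge-connectivity is transitive. Condition (a) is preserved by sums. □

**Lemma 7.** *One can compute in polynomial time a connected union $R$ of segments that contains $\rho$ and all high terminals, has length $O(\mathrm{OPT}/K)$, and has the following properties.*

*(i) Each selected square either has its ring in $R$ or is disjoint from $R$. In the latter case we call it remote.*

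*(ii) For every curve $\gamma$ starting on $R$, the sides of the remote squares meeting $\gamma$ sum to at most $2\varepsilon\|\gamma\|$.*

*Proof.* Start with the MST of $\rho$ and the high terminals. Whenever a selected square meets $R$, add its ring and, if needed, a connecting segment no longer than its side.

Give the corner of each remaining square $Q$ the prize $\operatorname{side}(Q)/\varepsilon$, and apply (F4) with $R$ contracted to the root. If the returned tree is shorter than twice the prize it collects, add it to $R$ and repeat. Each square is charged once, so (F1) and Lemma 6(i) give the length bound.

At termination, (F4) implies that every rooted tree is at least as long as its prize. Suppose that the remote squares meeting $\gamma$ have total side $\sigma$. Detours to their corners give a rooted tree of length at most $\|\gamma\|+3\sigma$. Hence $\sigma/\varepsilon\le\|\gamma\|+3\sigma$, which proves (ii). □

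### 3.2 Filtering

Take a Whitney decomposition of the complement of $R$ [24]. It consists of dyadic squares $Q$ with $\operatorname{diam}Q\le d(Q,R)\le4\operatorname{diam}Q$, each touching $O(1)$ others, of comparable size.

Call such a square *near* if it is at most $c_0/\varepsilon$ steps from one that contains a terminal, where $c_0$ is a large absolute constant. Its *foot* is a point of $R$ nearest to its center. The *link* of a point $x$ in the square is the path from $x$ through the center to the foot. It has length $O(\operatorname{side}Q)$ and meets $R$ only at its end.

Subdivide the segments between input points at the sides of near squares and at their contacts with $R$. Let $Y_0$ consist of $P$, the subdivision points, and the centers and feet of near squares. Let $R^+$ be the union of $R$ and a $(1+\varepsilon)$-spanner of $Y_0\cap R$. By (F5),
$$\|R^+\|=O(\beta\,\mathrm{OPT}/K)=O(\varepsilon)\mathrm{OPT}.\tag{1}$$

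Let $Y\supseteq Y_0$ be the vertex set of the arrangement of the input segments, the links of points of $Y_0$, the rings, and $R^+$. It has polynomial size. The points of $Y$ on $R^+$ are *ports*. A pair of ports is *admissible* if they are consecutive on $R^+$, or if they are the feet of two near squares at most $c_0/\varepsilon$ steps apart. The set $A$ of admissible pairs, viewed as segments, satisfies
$$\|A\|\le2^{O(1/\varepsilon)}\,\mathrm{OPT}.\tag{2}$$

To see this, note that a terminal in a Whitney square $Q$ must be joined to $\rho\in R$. The optimum therefore has length $\Omega(\operatorname{side}Q)$ within distance $\operatorname{diam}(Q)/2$ of $Q$. These neighborhoods have bounded overlap, so the squares containing terminals have total side $O(\mathrm{OPT})$. Each step to a neighboring square loses a constant factor, and (2) follows.

A *routing* in $(C,F)$ is a family of walks in $C$, each joining an admissible pair, that together use each copy of an edge at most twice. A walk thus represents half a unit of capacity. The *vector* of the routing counts the walks for each pair in $A$. A vector $z\in\mathbb R_{\ge0}^A$ is *sufficient* if, as capacities on the ports, it gives each high terminal $v\ne\rho$ connectivity $2r_v$ to $\rho$.

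**Lemma 8. (Filtering)** *There is an $\infty$-valid network on $Y$ of cost $(1+O(\varepsilon))\mathrm{OPT}$ with a routing whose vector is sufficient. Each walk is an edge of $R^+$, or joins two feet and otherwise avoids $R$. The edges of $F$ are nonoverlapping parts of the $F$-edges of a normal network.*

*Proof.* Start from Lemma 4(i). The subdivision points divide the edges into *pieces*. We subdivide $C$ accordingly and keep the edges of $F$ whole.

Give a curve the weight $\int ds/d(x,R)$. Let $\psi(x)$ be the infimum weight of a curve from $x$ to a terminal outside $R$, with $\psi=\infty$ on $R$. Choose $t$ uniformly from $[0,1/\varepsilon]$. Call a point *inner* if $\psi\le t$, and *outer* otherwise. Every terminal is inner or lies on $R$.

A curve of weight $O(1/\varepsilon)$ meets $O(1/\varepsilon)$ Whitney squares. So a piece $e$ that can have an inner end lies in a near square $Q$, and its weight is $O(\|e\|/\operatorname{side}Q)$. It is a *border piece*, meaning that it has one inner and one outer end, with probability $O(\varepsilon\|e\|/\operatorname{side}Q)$. Fix $t$ so that the sum of $\operatorname{side}Q$ over all border pieces is $O(\varepsilon)\mathrm{OPT}$.

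*Changing $C$.* Replace each border piece $xy$ of $C$, with $x$ inner, by the link of $x$ and a segment from its foot to $y$. Treat the centers on the links as inner vertices. Inner vertices are now adjacent only to inner vertices and feet.

Double $C$, and use Lemma 2 to split off all outer vertices not on $R$. Replace every edge between two points of $R$ by a spanner path. Halve all multiplicities, rounding up. Finally, add two copies of $R^+$ and repair parity along it. By (1), the total increase in length is $O(\varepsilon)\mathrm{OPT}$.

Connectivities between terminals have not decreased. There is no bridge, because a former cycle through an inner vertex either survives or leads to $R$ in both directions.

*Changing $F$.* Keep the edges whose ends and subdivision points are all inner. Of each other edge, keep only the parts from an inner end up to the start $x$ of the first border piece. Add two copies of the link of each such $x$ to $C$. Every terminal can now follow its old path towards $\rho$ until it is led to $R$, so (c) holds. By Lemma 5 with $Z=R$, the new ends cost $O(\varepsilon)\mathrm{OPT}$.

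*The routing.* Double the new $C$ and split off all inner vertices. The resulting edges correspond to walks of the two stated kinds, and they give each high terminal $v\ne\rho$ connectivity $2r_v$ to $\rho$.

It remains to make the pairs admissible. On each walk between feet, measure weight from the first center to the last. Place marks at spacing $1/\varepsilon$ with a uniformly random offset. At the end of each marked edge, interrupt the walk by going to the foot and back, and add two copies of this link to $C$. As above, the expected added length is $O(\varepsilon)$ times the length of the walk. Consecutive feet on the walk now form admissible pairs, and breaking a walk at a port decreases no cut. Closed walks are discarded. □

### 3.3 Lightening

**Definition 9. (Light networks)** *A network on $Y$ is $c$-light if $Y$ can be recursively divided by axis-parallel lines, down to single points, so that at most $c$ edges leave each part, counted with multiplicity.*

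**Lemma 10. (Lightening)** *For some $c'=(K/\varepsilon)^{O(1)}$, there are a vector $y\in\mathbb R_{\ge0}^A$ and, for each cell, a $c'$-light network with a routing, such that:*

- *each network is $K$-valid for the terminals of its cell;*
- *the sum of $y$ and the vectors of the routings is sufficient;*
- *the total cost of the networks plus $\|y\|/2$ is at most $(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof. Cutting into cells.* Cut the network of Lemma 8 at the rings and assign each edge to a cell containing it. A ring encloses a terminal, so it lies in no diamond, and it meets an edge of $F$ at most twice. By Lemma 5, the new ends on a ring cost a constant times its length.

Give each cell $K$ copies of each of its rings, and a double segment from the corner of each ring to a terminal inside that ring. Repair parity along these sets. By Lemma 6(i), all this costs $O(K\,\mathrm{OPT}/q)=O(\varepsilon)\mathrm{OPT}$. Up to $K$ paths that leave the cell can be diverted along the rings, and so can cycles. Hence the network of each cell is $K$-valid.

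A walk between feet stays within one cell and its remote holes. Divert it along the ring of each such hole, from the first contact to the last, adding two copies of the arcs used. By Lemma 7(ii) this costs $O(\varepsilon)\mathrm{OPT}$. Every walk now lies in the network of one cell.

*Dividing a cell.* Put $c=K^2/\varepsilon^5$. Start with a square containing $Y$ in its interior. As long as a rectangle contains two points of $Y$, cut its longer side, of length $\ell$, in the middle third. Use a segment that avoids $Y$ and crosses the network of the cell at most $c$ times. If there is none, stop and call the rectangle *heavy*.

At most $4c$ edges leave any rectangle. A heavy rectangle contains length at least $c\ell/3$, and the heavy rectangles are disjoint. We may therefore spend $O(\varepsilon c\ell)$ on each of them.

In a heavy rectangle, delete all edges with both ends inside. Transfer the walks that lie wholly inside to $y$. The other walks have at most $8c$ maximal portions inside. Choose $O(\varepsilon^{-2})$ representatives among the ends of these portions, so that every end is within $\varepsilon\ell$ of one. Replace each portion by three segments through the representatives of its ends. Buy each segment half as many times as it is used, rounding up. The deleted length pays for these segments and for the increase of $\|y\|/2$, up to $O(\varepsilon c\ell+\ell/\varepsilon^4)$.

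Let $B$ consist of the inner ends of the leaving edges, the ends of the portions, and one point of $P$ in the rectangle if there is one. Then $|B|=O(c)$, so its MST has length $O(\sqrt c\,\ell)$. Join this tree by one edge to the MST of the cell terminals in the rectangle, and add $K$ copies of the result to $C$. By Lemma 6(ii), this costs $O(K(\sqrt c+q)\ell)=O(\varepsilon c\ell)$.

Repair parity along this tree. If the rectangle contains no point of $P$, an even number of $C$-edges leave it, so the repair is still possible. The tree acts as a contraction of the rectangle for up to $K$ paths. Validity is therefore preserved.

*Inside a heavy rectangle.* Apart from at most $K+1$ copies of the MST of the terminals, only $O(cK)$ edges have an end inside. That MST has length $O(q\ell')$ in every rectangle with longer side $\ell'$. Indeed, its edges of length at most $\ell'$ that meet the rectangle belong to an MST of the terminals within distance $\ell'$, so Lemma 6(ii) applies. Only $O(1)$ longer edges meet the rectangle, since each of their diamonds covers area $\Omega(\ell'^2)$ nearby.

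We can thus continue the division with segments that cross this MST $O(q)$ times. The network is $O(K(c+q))$-light. □

### 3.4 Searching

**Lemma 11.** *For each cell, any linear function of the cost and the routing vector can be minimized in polynomial time over the $c'$-light networks on $Y$ that are $K$-valid for the cell, together with their routings.*

*Proof.* We use dynamic programming over the $O(|Y|^4)$ subsets $Z$ of $Y$ cut out by rectangles. A state lists the at most $c'$ edges leaving $Z$ and records whether each belongs to $C$ or $F$. For each $C$-edge it lists the at most two passages of walks, with their directions and starting ports.

A state also has a *signature*, which is the set of the following tuples over all $X\subseteq Z$:

- which leaving edges have their inner end in $X$;
- the numbers of $C$-edges and of $F$-edges between $X$ and $Z\setminus X$, capped at $K$;
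- the largest types in $X$ and in $Z\setminus X$, capped at $K$.

The number of signatures depends only on $\varepsilon$. The signature of a union is determined by the states of its two parts. By Menger's theorem, the signature of $Y$ decides bridgelessness, (b) and (c).

Parity is checked at single points. There we also check that the passages with each starting port are conserved, except where walks start or end. A walk's contribution to the objective is counted where it ends, since its pair is known there. Conservation yields the required walks, and perhaps some cycles, which are ignored. There are $|Y|^{O(c')}$ states, up to a factor depending on $\varepsilon$. □

**Lemma 12.** *For some $J=N2^p$ with $1\le p=O(\log K+1/\varepsilon)$, one can compute in polynomial time random normal $K$-valid networks $(C_i,F_i)$ for $1\le i\le J$, a multigraph $I$ on the ports, and capacities $b$ on pairs of ports, in multiples of $1/J$, with the following properties.*

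*(i) The average cost of the networks plus $\|I\|$ has expectation at most $(1+O(\varepsilon))\mathrm{OPT}$, and $\mathbb E\|b\|=O(\varepsilon)\mathrm{OPT}$.*

*(ii) Take disjoint copies of the $C_i$ with capacities scaled by $1/J$, identify them at the ports, and add $I$ and $b$. Then every high terminal $v\neq\rho$ has connectivity at least $r_v$ to $\rho$.*

*Proof.* For each cell, consider the convex hull of the pairs (cost, routing vector) in Lemma 11. Choose a point from each of these polytopes and a vector $y\ge0$ so that the total vector is sufficient and the total cost plus $\|y\|/2$ is minimum.

Lemma 11 optimizes over the polytopes, and minimum cuts separate the sufficiency constraints. By the equivalence of optimization and separation [13], we can solve this linear program and write each chosen point as a convex combination of networks, in polynomial time. Its value is at most $(1+O(\varepsilon))\mathrm{OPT}$ by Lemma 10.

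Put $I=\lfloor y/2\rfloor$. To form one network, sample from the combination of each cell and take the sum. Add each segment $e\in A$ with probability $y_e/2-I_e$, and let it carry two walks. All choices are independent. Add two copies of $R^+$, repair parity along it, and normalize. The result is $K$-valid by Lemma 6(iii). Repeat this $J$ times independently.

Let $\mu_e$ be the expected number of walks for the pair $e$ in one network. Then $\|\mu\|=O(\mathrm{OPT})$. Each independent choice contributes at most $2c'$ such walks, because degrees in a light network are at most $c'$. The average over the $J$ networks thus has variance at most $2c'\mu_e/J$.

Let $b_e$ be the shortfall of this average below $\mu_e$, rounded up to a multiple of $1/J$. This gives (ii). By Cauchy–Schwarz,
$$\mathbb E\|b\|\le\sqrt{2c'\|A\|\,\|\mu\|/J}+\|A\|/J .$$
By (2), it suffices to take $J=c'\,2^{O(1/\varepsilon)}$. □

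## 4 From the Average to a Single Network

Draw all $C_i$ and $F_i$, the set $R^+$, and the MSTs of the sets $\{\rho\}\cup\{v:r_v>K_s\}$. Put a vertex at every crossing and every port, and add segments if necessary to obtain a connected plane graph $G$. We regard each $C_i$ as a multiplicity function on the edges of $G$.

### 4.1 Mosaics

**Definition 13. (Mosaics)** *A mosaic consists of a connected subgraph $W\supseteq R^+$ of $G$, called its walls, a label from $\{1,\dots,J\}$ for each face of $G$, and integer multiplicities $m\ge0$ on the edges. For each edge $e\notin W$, the two adjacent faces must have the same label $i$, and $m(e)=C_i(e)$.*

Each network of Lemma 12 is a mosaic with a constant label. For a mosaic $M$, let $\varphi(M)$ be the total length, over all $i$, of the parts of $F_i$ inside faces of $W$ labeled $i$.

**Lemma 14.** *A mosaic $M$ yields, in polynomial time, a 2-valid network $(C,F)$ in which $C$ contains $m+I$, of cost at most $\|m\|+\|I\|+\varphi(M)+O(\|W\|)$.*

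*Proof.* Let $C$ consist of $m$, $I$ and two copies of $W$, with parity repaired along $W$. In an open face $\Omega$ of $W$ labeled $i$, keep the edges of $F_i$ that lie in $\Omega$. Of every other edge of $F_i$, keep the part from an end in $\Omega$ to its first point on $W$.

Paths and cycles of the $i$-th network that start in $\Omega$ can be followed until they reach $W$, and then continued along $W$. This proves validity.

Suppose that $\Omega$ contains an end of an edge of $F_i$. Its boundary is connected and lies in no diamond of $F_i$. Otherwise $\Omega$ would contain the whole complement of that diamond, including $\rho\in W$. By Lemma 5, the new ends in this face cost $O(\|\partial\Omega\|)$. Summing over the faces gives $O(\|W\|)$. □

A *system* consists of the following data:

- a connected subgraph $Z\supseteq R^+$ of $G$, its *frame*;
- mosaics whose walls contain $Z$, with weights summing to 1;
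- *reserve* capacities on pairs of vertices of $Z$.

Weights and reserves are multiples of $1/J$. The *graph of the system* has a separate layer for each mosaic, with capacities equal to its weight times its multiplicities. The layers are identified at the vertices of $Z$, and $I$ and the reserve are added. The *connectivity* of a terminal is the maximum flow from the set of its copies to $\rho$. Enlarging the frame, and the walls with it, decreases no connectivity.

### 4.2 Mixing two mosaics

**Lemma 15. (Mixing)** *Let $M_1,M_2$ be mosaics of the same weight $w$ in a system with frame $Z$, and let $1\le U\le L$ be integers. One can compute a random mosaic $M$ with walls $W\supseteq Z$ that has the following properties.*

*(i) Replace $M_1,M_2$ by $M$ with weight $2w$, and add reserve $18wL$ on every edge of $Z$. Then the connectivity between any two vertices of $Z$ does not decrease.*

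*(ii) We have $m=m^\circ+x$, where $m^\circ(e)$ lies between $m_1(e)$ and $m_2(e)$ and has their average as its expectation. Moreover, $x\ge0$ and*
$$\mathbb E\|x\|=O(1/U+U/L)(\|m_1\|+\|m_2\|).$$

*(iii) Each face takes its label from $M_1$ or from $M_2$, with probability $1/2$ each, and*
$$\mathbb E\|W\setminus Z\|\le\tfrac12\bigl(\|W_1\setminus Z\|+\|W_2\setminus Z\|\bigr)+O(\|m_1\|+\|m_2\|)/U .$$

*The time is polynomial in the size of the system, $J$, $L$, and the multiplicities $m_1,m_2$.*

*Proof.* On edges of $Z$, let $m=m^\circ$ be an unbiased random rounding of $(m_1+m_2)/2$. We treat the remaining edges one face $\Phi$ of $Z$ at a time. Since $Z$ is connected, $\Phi$ is a disc on the sphere, bounded by one closed walk. We call the occurrences of edges in this walk *sides*.

*Step 1: three trees.* Multiply all capacities by $2J$. The graph of the system becomes a multigraph with even degrees, in which layer $i$ has multiplicities $\kappa m_i$ for $\kappa=2Jw$.

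By Lemma 2, split off all vertices outside $Z$ in layers 1 and 2, always choosing edges that are consecutive in the plane. Inside $\Phi$, layer $i$ becomes a family of noncrossing chords. Let $T_i$ be its dual tree, viewed as a metric tree with edges of length $1/\kappa$.

Each face $f$ of $G$ in $\Phi$ determines a point $\tau_i(f)\in T_i$. This point moves by at most $m_i(e)$ when $f$ moves across an edge $e$. We identify each side with the face of $G$ adjacent to it. For sides $\sigma,\sigma'$, the distance $d_i(\sigma,\sigma')$ in $T_i$ is the number of separating chords divided by $\kappa$.

Now draw the chords of both families as straight lines in a round disc. Put a vertex at each crossing, which decreases no connectivity. Split these vertices off again by Lemma 2, using consecutive edges. We obtain one noncrossing family $\mathcal P$ that can replace both layers in $\Phi$. Let $T$ be its dual tree, with distances $d$ scaled in the same way. Considering a straight segment between two sides shows that
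$$d(\sigma,\sigma')\le d_1(\sigma,\sigma')+d_2(\sigma,\sigma').\tag{3}$$

We shall construct $m$ so that every dual path in $\Phi$ between sides $\sigma,\sigma'$ crosses total multiplicity at least
$$\tfrac12\bigl(d(\sigma,\sigma')-17L\bigr).\tag{4}$$

*Step 2: coarsening the trees.* Attach to a metric tree a path of uniformly random length in $(0,L]$, and root the tree at the free end. Identify two points of equal depth $t$ if they have the same ancestor at the largest multiple of $L$ below $t$. After prolonging incomplete edges, the quotient is a tree whose edges all have length $L$.

The quotient map does not increase distances. It decreases them by at most $2L$, since the depth of a lowest common ancestor grows by at most $L$. A path of length at most 1 is mapped into the interior of a single edge, except with probability at most $1/L$.

Apply this to $T_1,T_2,T$, obtaining $T_1',T_2',T'$. Give $T_1'\times T_2'$ the sum metric. It is a union of $L\times L$ squares, whose corners and sides form a bipartite grid graph. Each face $f$ has an image in this product.

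For a side $\sigma$, choose a grid vertex $p_\sigma$ within distance $L$ of its image. Choose also a vertex $t_\sigma$ of $T'$ within $L/2$ of its image there. By (3),
$$\operatorname{dist}(t_\sigma,t_{\sigma'})\le\operatorname{dist}(p_\sigma,p_{\sigma'})+7L .$$

*Step 3: mapping the product to $T'$.* We find a map $g$ from grid vertices to vertices of $T'$ that preserves adjacency and satisfies $\operatorname{dist}(g(p_\sigma),t_\sigma)\le5L$.

Two-color both graphs. Let $h_\sigma=4L$ if $p_\sigma$ and $t_\sigma$ have the same color, and let $h_\sigma=5L$ otherwise. Define $g$ one vertex $u$ at a time. We require that $g(u)$ have the color of $u$ and that
$$\operatorname{dist}(g(u),t_\sigma)\le h_\sigma+\operatorname{dist}(u,p_\sigma),\qquad \operatorname{dist}(g(u),g(u'))\le\operatorname{dist}(u,u')$$
for all sides $\sigma$ and all earlier vertices $u'$.

These conditions describe balls in $T'$, and the balls intersect pairwise by the triangle inequality. Pairwise intersecting subtrees of a tree have a common vertex. If that vertex has the wrong color, parity puts it strictly inside every ball, and any neighbor will do.

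The corners of each square are mapped to a closed walk of four edges in a tree. Hence two opposite corners have the same image. Choose coordinates $(a_1,a_2)\in[0,L]^2$ on the square, with $a_i$ running along $T_i'$, so that $g(0,0)=g(L,L)$.

Let $\gamma:[-L,L]\to T'$ be the unit-speed walk through $g(0,L)$, $g(0,0)$, $g(L,0)$, extended as a constant on each side of this interval. The formula $g(a_1,a_2)=\gamma(a_1-a_2)$ extends $g$ to a 1-Lipschitz map on the whole product.

*Step 4: bands.* Replace each edge $e$ in $\Phi$ by $\max\{1,m_1(e),m_2(e)\}$ parallel *copies*. The first $m_i(e)$ copies are *owned by $i$*, so a copy may have two owners. Extend $\tau_i$ to the new thin faces so that it moves by at most 1 across a copy owned by $i$, and does not move across other copies.

Choose $\theta$ uniformly from $[0,2U)$. The *class* of a face consists of the square containing its image and the band number $\lfloor(a_1+a_2-\theta)/U\rfloor$. A class has *color* 1 if its band number is even, and color 2 otherwise.

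Mark every copy that separates faces of different classes. Retain only the marked copies in the connected component of $Z$ in the union of $Z$ and all marked copies. The retained copies divide $\Phi$ into *regions*, each with connected boundary.

All faces along the boundary of a region have the same class. Indeed, a marked copy between two consecutive ones would have been retained. Give the region the color of that class.

Keep a copy if it is owned by the color of the region on its left, for a fixed orientation. Let $m^\circ$ count the kept copies. For each retained marked copy, add 1 to $x$ if its two faces lie in the same square, and add $U+1$ otherwise.

The walls of $M$ consist of $Z$, the edges with a retained marked copy, and the walls of $M_i$ within regions of color $i$. They are connected, because $W_i$ is connected and contains $Z$. In regions of color $i$, take the labels from $M_i$. This defines a mosaic.

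Shifting $\theta$ by $U$ exchanges the colors and leaves the regions unchanged. An owned copy separates different squares with probability $O(1/L)$, and different bands of one square with probability $O(1/U)$. Other copies are never marked. This proves (ii) and (iii).

*Step 5: dual paths.* Let $\omega$ be the function of period $2U$ that rises from 0 to $U$ with slope 1 and returns with slope $-1$. For a face $f$ with coordinates $(a_1,a_2)$, put
$$\tilde g(f)=\gamma\bigl(a_1-a_2+\omega(a_1+a_2-\theta)\bigr).$$
This point is within distance $U$ of $g(a_1,a_2)$.

On a class of color 1, the argument of $\gamma$ is $2a_1$ plus a constant. On a class of color 2, it is $-2a_2$ plus a constant. So for faces $f,f'$ in one class of color $i$, the distance between $\tilde g(f)$ and $\tilde g(f')$ is at most twice the number of copies owned by $i$ on any dual path between them.

Across a marked copy within one square, $\tilde g$ moves by at most 2. Across a copy between different squares, it moves by at most $2U+2$. In both cases this is at most twice the amount added to $x$.

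Cut a dual path from $\sigma$ to $\sigma'$ at the retained marked copies. Each remaining part lies in one region and begins and ends in its boundary class. Twice the multiplicity crossed by the path is therefore at least $\operatorname{dist}(\tilde g(\sigma),\tilde g(\sigma'))$.

Finally, $\tilde g(\sigma)$ is within $U+L+5L\le7L$ of $t_\sigma$, and $\operatorname{dist}(t_\sigma,t_{\sigma'})\ge d(\sigma,\sigma')-3L$. This proves (4).

*Step 6: cuts.* Take a cut of $G$ that contains $k$ edges of $Z$. Inside the faces of $Z$, its dual contains $k$ edge-disjoint paths that pair up the $2k$ corresponding sides.

If a chord of $\mathcal P$ has its ends on different shores, each boundary arc between its ends contains an odd number of these sides. The chord therefore separates the ends of one of the paths.

Sum (4) over the paths. Twice the multiplicity of the cut outside $Z$ is at least $1/\kappa$ times the number of chords cut, minus $17Lk$. In the original scale, each chord has capacity $w/\kappa$ and the new layer has capacities $2wm$. The loss is thus at most $17wLk$, and rounding on $Z$ loses at most $wk$ more. The added reserve covers both, which proves (i). □

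### 4.3 Polynomial-time approximation scheme

Start with the system of Lemma 12. It has frame $Z_0=R^+$, reserve $b$, and $J$ mosaics of weight $1/J$. Divide these into $N$ groups of $2^p$ mosaics. For $s=1,\dots,S$, do the following.

1. If $s\le N$, choose the $s$-th group. Otherwise there are $N$ mosaics of weight $1/N$; choose two of them uniformly at random.
2. Enlarge $Z_{s-1}$ to $Z_s'$ by adding the MST of $\rho$ and the terminals of type greater than $K_{s-1}$.
3. Merge the chosen mosaics into one by applying Lemma 15 along a balanced binary tree, with $U=DK_s$ and $L=D^2K_s$. If $s>N$, keep two copies of the result, each of weight $1/N$.
4. Let the new frame $Z_s$ be the walls of the result. Add reserve $K_s$ on every edge of $Z_s$.

Then choose one of the $N$ mosaics uniformly at random and apply Lemma 14. Use (F3) to augment its multigraph $C$ so that every terminal $v\ne\rho$ with $r_v>2$ has connectivity $r_v$ to $\rho$. Add each augmenting edge twice, which preserves (a). Finish with Lemma 4(iii).

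**Theorem 16.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time algorithm for the survivable network design problem in the Euclidean plane with edge-connectivity types, parallel edges and prescribed Steiner points, as in Definition 1. For arbitrary types written in binary, it returns a feasible multigraph of expected length at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* The output is feasible by construction. We bound its cost.

*Connectivity.* We claim that after step $s$, every terminal $v\ne\rho$ with $r_v>K_s$ has connectivity at least $(1-2\varepsilon)r_v$ in the system. For $s=0$ this is Lemma 12(ii).

Terminals of type greater than $K_{s-1}$ lie on $Z_s'$, so step $s$ preserves their connectivity by Lemma 15(i).

Suppose that $K_s<r_v\le K_{s-1}$. The mosaics not chosen in step $s$ have total weight at least $1-2\varepsilon$. If $s=1$, each is a $K$-valid network and has $r_v$ edge-disjoint paths from $v$ to $\rho$. If $s>1$, each agrees with a $K$-valid network on every face of $Z_{s-1}$. Unless $v$ is already on $Z_{s-1}$, each therefore has $r_v$ edge-disjoint paths from $v$ to $Z_{s-1}$. The reserve $K_{s-1}$ on this connected frame carries the resulting flow to $\rho$. These mosaics are not changed by the step, so the claim follows.

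*Lengths.* Let $\bar m$ be the weighted average of the multiplicities. Put
$$\eta=Sp(N+\beta)/D .$$
Since $p=O(S\log D+1/\varepsilon)$, we can fix $D$, depending only on $\varepsilon$, so that $\eta\le\varepsilon$.

Each step has at most $p$ rounds of mixing. By Lemma 15(ii), a round multiplies $\mathbb E\|\bar m\|$ by at most $1+O(1/D)$. The total factor is $1+O(\varepsilon)$.

The chosen mosaics have total weight at least $1/N$, so their average length has expectation $O(N\,\mathrm{OPT})$. Write $\ell_s=K_s\,\mathbb E\|Z_s\|/\mathrm{OPT}$. By (1), (F1) and Lemma 15(iii),
$$\ell_0=O(\beta),\qquad \ell_s\le(\ell_{s-1}+2)/D^3+O(pN/D).$$
The reserve added in step $s$ has expected length at most
$$\bigl(O(p/D)(\ell_{s-1}+2)+\ell_s\bigr)\mathrm{OPT}.$$
These terms sum to $O(\eta)\mathrm{OPT}$. Thus the final reserve and the final frame have expected length $O(\varepsilon)\mathrm{OPT}$.

By Lemma 15(iii), each face of the randomly chosen final mosaic has a uniform label, conditionally on the networks of Lemma 12. Hence the expected value of $\varphi$ is at most the expected average of the $\|F_i\|$. By Lemma 12(i), the network obtained from Lemma 14 has expected cost at most $(1+O(\varepsilon))\mathrm{OPT}$.

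*Agreement.* After step $N$, let $m_1,\dots,m_N$ denote the multiplicities of one fixed edge in the $N$ mosaics. Put $\Delta^2=\sum_j(m_j-\bar m)^2$.

Suppose that a step chooses mosaics $i,j$, and ignore $x$ for the moment. Both values become $m^\circ$, whose mean is $(m_i+m_j)/2$ and whose variance $\nu$ is at most $(m_i-m_j)^2/4$. The expected change of $\Delta^2$ is
$$(2-4/N)\nu-\tfrac12(m_i-m_j)^2\le-(m_i-m_j)^2/N .$$
For a uniformly random pair, $\mathbb E(m_i-m_j)^2=2\Delta^2/(N-1)$. Jensen's inequality and the triangle inequality now give
$$\mathbb E\,\Delta_{\rm new}\le(1-1/N^2)\Delta+\sqrt2\,\mathbb E\,x .$$

After step $N$ we have $\Delta\le N\bar m$. Multiply by the length of the edge, sum over the edges, and iterate over the remaining $S-N\ge2N^2\ln N$ steps. Each of these has $\mathbb E\|x\|=O(N\,\mathrm{OPT}/D)$. At the end, therefore,
$$\mathbb E\|\Delta\|=O(1/N+SN/D)\,\mathrm{OPT}=O(\varepsilon)\mathrm{OPT}.$$

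*The augmentation.* The chosen mosaic satisfies $m+\Delta\ge\bar m$ on every edge. Identifying all layers of the system decreases no connectivity. Since $K_S=2$, the first claim shows that $m+I+\Delta$, together with the reserve, gives every terminal $v\ne\rho$ of type greater than 2 connectivity at least $(1-2\varepsilon)r_v$. An optimal solution scaled by $2\varepsilon$ supplies the rest.

This is a fractional augmentation of expected length $O(\varepsilon)\mathrm{OPT}$. By (F3), the doubled integral augmentation also has expected length $O(\varepsilon)\mathrm{OPT}$.

*Running time.* The number of mixing operations depends only on $\varepsilon$, and the multiplicities in the mosaics stay polynomial. The types and the multiplicities of $I$ enter only into linear programs, flow computations, (F2) and (F3). The running time is therefore polynomial in the binary input length. Rescaling $\varepsilon$ completes the proof. □

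## 5 Extensions

1. The guarantee can be made to hold with high probability. Run the algorithm with accuracy $\varepsilon/2$. By Markov's inequality, its cost exceeds $(1+\varepsilon)\mathrm{OPT}$ with probability at most $1/2$. The best of $t$ independent runs fails with probability at most $2^{-t}$.

2. Unlike the schemes of [8], ours is proved only in the plane, because Lemma 15 relies on planar duality. Its running time is also far from $O(n\log n)$. We do not know whether a PTAS for arbitrary types exists in higher dimensions.

3. Parallel edges are essential to our splitting-off arguments and to the walls. We make no claim about simple graphs, vertex-connectivity, or requirements that are not induced by types.

## References

1. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5):753–782, 1998.
2. Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. *SIAM J. Comput.*, 45(4):1563–1581, 2016.
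3. M. Bateni, M. Hajiaghayi, and D. Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *J. ACM*, 58(5), 2011.
4. G. Borradaile and P. Klein. The two-edge connectivity survivable-network design problem in planar graphs. arXiv:1302.2184.
5. G. Borradaile, P. Klein, and C. Mathieu. A polynomial-time approximation scheme for Euclidean Steiner forest. *ACM Trans. Algorithms*, 11(3), 2015.
6. G. Borradaile and B. Zheng. A PTAS for three-edge-connected survivable network design in planar graphs. In *Proc. APPROX/RANDOM*, 2017.
7. A. Czumaj and A. Lingas. Fast approximation schemes for Euclidean multi-connectivity problems. In *Proc. 27th ICALP*, pp. 856–868, 2000.
8. A. Czumaj, A. Lingas, and H. Zhao. Polynomial-time approximation schemes for the Euclidean survivable network design problem. In *Proc. 29th ICALP*, 2002.
9. A. Frank. Augmenting graphs to meet edge-connectivity requirements. *SIAM J. Discrete Math.*, 5(1):25–53, 1992.
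10. E. N. Gilbert and H. O. Pollak. Steiner minimal trees. *SIAM J. Appl. Math.*, 16(1):1–29, 1968.
11. M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Math. Programming*, 60:145–166, 1993.
12. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2):296–317, 1995.
13. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
14. J. Gudmundsson, C. Levcopoulos, and G. Narasimhan. Improved greedy algorithms for constructing sparse geometric spanners. In *Proc. 7th SWAT*, pp. 314–327, 2000.
15. D E. Hershkowitz, N. Klein, and R. Zenklusen. Ghost value augmentation for $k$-edge-connectivity. In *Proc. 56th STOC*, 2024. arXiv:2311.09941.
16. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.
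17. A. R. Karlin, N. Klein, S. Oveis Gharan, and X. Zhang. An improved approximation algorithm for the minimum $k$-edge connected multi-subgraph problem. In *Proc. 54th STOC*, 2022.
18. N. Kumar and C. Swamy. Almost tight additive guarantees for $k$-edge-connectivity. arXiv:2506.20906.
19. W. Mader. A reduction method for edge-connectivity in graphs. *Ann. Discrete Math.*, 3:145–164, 1978.
20. P. A. P. Moran. Random processes in genetics. *Proc. Cambridge Philos. Soc.*, 54:60–71, 1958.
21. S. Müller. Variational models for microstructure and phase transitions. In *Lecture Notes in Mathematics* 1713, pp. 85–210. Springer, 1999.
22. H. Nagamochi and P. Eades. An edge-splitting algorithm in planar graphs. *J. Comb. Optim.*, 7:137–159, 2003.
23. S. B. Rao and W. D. Smith. Approximating geometrical graphs via "spanners" and "banyans." In *Proc. 30th STOC*, pp. 540–550, 1998.
24. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
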